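# Spectral allocation in Fourier-feature kernels from a single random frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Jiang recently expressed the eigenvalues of a Fourier-feature dot-product kernel as weighted counts of signed lattice walks. We give a shorter proof of their allocation theorem in full. Stop the walk at an independent random time distributed according to the normalized power-series coefficients. One application of Fubini's theorem then identifies the integral operator, up to scale, with the expected projection onto the Fourier mode at the endpoint. Every assertion of the theorem becomes an elementary property of the endpoint's law. We also simplify the most technical proof in their paper, that of the one-dimensional spectral tail of the two-layer rectified linear unit (ReLU) neural tangent kernel (NTK). After its linear term is removed, this kernel is determined by a smooth function on one interval. Ordinary integration by parts replaces their distributional argument and improves the remainder from $o(m^{-2})$ to $O(m^{-4})$.

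**Keywords:** Fourier features, Neural tangent kernels, Random sums, Integral operators, Eigenvalue decay

## 1 Introduction

A Fourier embedding makes a dot-product NTK stationary [1], and the eigenvalues of the resulting operator set the speed at which a wide network fits each frequency. For a finite integer dictionary $B$, the main theorem of Zhang and Jiang [2, Theorem 1] determines these eigenvalues, their support, and their sum. Its proof first computes the Fourier series of the kernel, then converts Fourier coefficients into eigenvalues, and finally sums them to obtain the trace.

Can these three stages be carried out at once? They can, through the identity

$$
T_B=\Psi(1)\,\mathbb E[P_S]. \tag{1}
$$

Here $T_B$ is the integral operator, $\Psi$ is the kernel profile, $P_m$ is the orthogonal projection onto mode $m$, and $S$ is the endpoint of a randomly stopped walk. The right side is already diagonal and positive, and its trace is $\Psi(1)$.

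The paper has two parts. First, Section 3 obtains the allocation theorem from Equation (1), with the complete proof in Appendix A.1. Second, Section 4 recovers the ReLU support and tail theorems of [2] and sharpens the latter. No result of [2] is assumed.

## 2 Related work

### 2.1 Random sums and random features

The characteristic function of a random sum is classically obtained by composition with a probability generating function [3, Chapter XII]. Kar and Karnick [4] build random features by sampling a power-series degree, and Daniely et al. [5] do so for layered compositions of kernels. Applied to Fourier base features, Algorithm 1 of [5] produces exactly the random character used below. Bach [6, Section 2.2] writes the integral operator of a random-feature kernel as an expectation of rank-one operators.

We take both ideas from these sources. The observation that shortens the proof is that, for an integer dictionary, any two realizations of the random feature are equal or orthogonal. The expectation is therefore itself the spectral decomposition. The only earlier proof of the full allocation statement that we know is [2, Appendix A.1].

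### 2.2 ReLU parity and spectral decay

Basri et al. [7] compute eigenvalues of a two-layer ReLU kernel on the circle. They find inverse-square decay and, without biases, no odd frequencies above one. Murray et al. [8] study NTK power-series coefficients, and Bietti and Bach [9] obtain decay on spheres from the behavior of the profile at $\pm1$. The support and leading tail for a general integer dictionary are due to [2]. Our tail proof reduces the problem to the standard integration-by-parts expansion of a Fourier integral [10].

## 3 Allocation as a probability law

### 3.1 Dictionary, profile, and main theorem

Write $\rho$ for the uniform probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We use the orthonormal basis $\varphi_m(\theta)=e^{im^{\mathsf T}\theta}$, $m\in\mathbb Z^d$, of $L^2(\rho)$, with inner products linear in the first argument. A dictionary is a list $B=(\omega_1,\dots,\omega_M)$ of nonzero vectors in $\mathbb Z^d$, not necessarily distinct. Put

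$$
g_B(t)=\frac1M\sum_{j=1}^M\cos(\omega_j^{\mathsf T}t),\qquad
\kappa_B=\Psi\circ g_B,\qquad
T_Bf(\theta)=\int\kappa_B(\theta-\theta')f(\theta')\,\mathrm d\rho(\theta').
$$

**Assumption 1 (Profile)** On $[-1,1]$ we have $\Psi(u)=\sum_{\ell\ge0}a_\ell u^\ell$, with nonnegative coefficients whose sum $A=\Psi(1)$ is finite.

**Definition 1 (Steps and walk counts)** The step law $\mu_B$ is the law of $s\omega_j$ when $(j,s)$ is uniform on $\{1,\dots,M\}\times\{\pm1\}$. The number of sequences $(j_r,s_r)_{r=1}^{\ell}$ with $\sum_r s_r\omega_{j_r}=m$ is denoted $N_{\ell,B}(m)$, an empty sum being zero. Thus $\ell$ independent steps add up to $m$ with probability $\mu_B^{*\ell}(m)=N_{\ell,B}(m)/(2M)^\ell$.

**Theorem 1 (Exact allocation [2, Theorem 1])** *Suppose that Assumption 1 holds. Then $T_B$ is a positive self-adjoint trace-class operator, and $T_B\varphi_m=\lambda_m\varphi_m$ for every $m\in\mathbb Z^d$, with*

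$$
\boxed{\lambda_m=\sum_{\ell\ge0}a_\ell\,\mu_B^{*\ell}(m)=\sum_{\ell\ge0}a_\ell\frac{N_{\ell,B}(m)}{(2M)^\ell}.} \tag{2}
$$

*Convergence in Equation (2) is uniform in $m$. Moreover,*

$$
\lambda_m=\lambda_{-m},\qquad \sum_m\lambda_m=\operatorname{Tr}T_B=A,
$$

*and $\lambda_m>0$ exactly when some $\ell$ satisfies both $a_\ell>0$ and $N_{\ell,B}(m)>0$.*

*Proof:* Appendix A.1.

The proof shows that $\lambda_m=A\,\mathbb P(S=m)$. The profile determines how long the walk runs, and the dictionary determines its steps. For absolutely summable coefficients of either sign, Equation (2) follows by treating the positive and negative coefficients separately and subtracting.

### 3.2 Truncation and other sampling measures

The proof of Equation (1) does not use translation invariance of $\rho$, so it also covers grids and nonuniform samples. Let $\Omega=\max_j\|\omega_j\|_\infty$, $\Psi_L(u)=\sum_{\ell\le L}a_\ell u^\ell$, and $R_L=\sum_{\ell>L}a_\ell$. For a Borel probability measure $\nu$ on $\mathbb T^d$, let $T^\nu$ and $T_L^\nu$ be the operators on $L^2(\nu)$ with profiles $\Psi$ and $\Psi_L$.

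**Corollary 2 (Truncation and aliasing)** *For every $\nu$, the rank of $T_L^\nu$ is at most $(2L\Omega+1)^d$, and $T^\nu-T_L^\nu$ is positive with trace norm $R_L$. If $\nu$ is uniform on the grid $(2\pi/N)\{0,\dots,N-1\}^d$, then $\varphi_m$ is an eigenvector of $T^\nu$ with eigenvalue $\sum_{k\in\mathbb Z^d}\lambda_{m+Nk}$.*

*Proof:* Appendix A.2.

The case $\nu=\rho$ and the grid formula appear in [2, Theorem 2].

## 4 ReLU support and tail

### 4.1 The group generated by pairs of steps

In the normalization of [2], the bias-free two-layer ReLU NTK has profile

$$
\Psi_R(c)=\frac{\sqrt{1-c^2}+2c(\pi-\arccos c)}{\pi}
=c+\frac{\sqrt{1-c^2}+2c\arcsin c}{\pi}. \tag{3}
$$

In particular, $\Psi_R(c)-c$ is even. Denote the corresponding eigenvalues by $\lambda_m^R$, and set

$$
G_B=\operatorname{span}_{\mathbb Z}B,\qquad
H_B=\operatorname{span}_{\mathbb Z}\{\omega_i\pm\omega_j:1\le i,j\le M\}.
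$$

The elements $2\omega_1$ and $\omega_j-\omega_1$ already generate $H_B$, so this is the subgroup defined in [2].

**Theorem 3 (ReLU support [2, Theorem 4])** *The profile $\Psi_R$ satisfies Assumption 1. The endpoints of even-length walks form the group $H_B$, which has index at most two in $G_B$. An eigenvalue $\lambda_m^R$ is positive exactly when $m\in H_B\cup\{\pm\omega_1,\dots,\pm\omega_M\}$.*

*Proof:* Appendix B.1.

### 4.2 The tail from one smooth interval

**Theorem 4 (ReLU tail, sharpening [2, Theorem 5])** *Let $d=1$, write $H_B=q\mathbb Z$ with $q>0$, and put $\sigma_B=(M^{-1}\sum_j\omega_j^2)^{1/2}$. As $|m|\to\infty$ in $q\mathbb Z$,*

$$
\lambda_m^R=\frac{q\sigma_B}{\pi^2m^2}+O(m^{-4}). \tag{4}
$$

*Let $h=\gcd(\omega_1,\dots,\omega_M)>0$, and let $\chi_B\in\{0,1\}$ indicate whether all $\omega_j/h$ are odd. Then $q=h(1+\chi_B)$. Consequently $\lambda_m^R$ vanishes off $h\mathbb Z$, while on $h\mathbb Z$*

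$$
\lambda_m^R=\frac{h\sigma_B}{\pi^2m^2}\big[1+\chi_B(-1)^{m/h}\big]+O(m^{-4}). \tag{5}
$$

*If $\chi_B=1$, every odd multiple of $h$ other than the $\pm\omega_j$ has eigenvalue zero. The implied constants depend on $B$.*

*Proof idea.* The function $\kappa_B-g_B$ depends only on $g_B^2$, which has period $2\pi/q$. All its singular points, whether $g_B=1$ or $g_B=-1$ there, are translates of the origin by this period. It is therefore enough to integrate over $[0,\pi/q]$. *Proof:* Appendix B.2.

The same calculation gives the next term (Appendix B.3). With $\tau_B=M^{-1}\sum_j\omega_j^4$ and $m\in q\mathbb Z$,

$$
\lambda_m^R=\frac q{\pi^2}\left(\frac{\sigma_B}{m^2}+\frac{19\sigma_B^4+\tau_B}{4\sigma_Bm^4}\right)+O(m^{-6}). \tag{6}
$$

The matched dictionaries $(1,8,10)$ and $(4,7,10)$ of [2] both have $q=1$ and $\sigma_B^2=55$, but their values of $\tau_B$ are $4699$ and $4219$. Their eigenvalues thus differ by $120/(\pi^2\sqrt{55}\,m^4)+O(m^{-6})$.

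## 5 Discussion and conclusion

Table 1 compares the arguments step by step.

**Table 1** Steps of the proofs in [2] and their counterparts here

| Result | Step in [2] | Counterpart here |
|---|---|---|
| Allocation | Weierstrass test for the kernel series | Not needed |
| | Expansion over signed walks and convergence of the double series | Conditioning on the walk length |
| | Translation invariance, termwise integration, and coefficient extraction | One use of Fubini's theorem |
| | Tonelli's theorem for the trace | Probabilities sum to one |
| Tail | Separate classification of the points where $g_B=1$ and $g_B=-1$ | One identity for $g_B^2$ |
| | Two endpoint expansions and regularity of their remainders | One factorization at $t=0$ |
| | Distributional derivative, Riemann–Lebesgue lemma, and sums of roots of unity | Integration by parts on an interval |

The original proof of Theorem 1 is already short and elementary, so the saving there is modest. Both proofs rest on the fact that multiplying characters adds their frequencies. Ours applies this fact directly to the operator, which removes the separate diagonalization and trace computation. The saving is larger for Theorem 4, where the case analysis and the distribution theory disappear and the conclusion becomes stronger.

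## Appendix A Proofs of the allocation results

### A.1 The main theorem

*Proof of Theorem 1* The case $A=0$ is trivial, so let $A>0$. Take independent random variables $D,X_1,X_2,\dots$ with $\mathbb P(D=\ell)=a_\ell/A$ and $X_r\sim\mu_B$, and put $S=X_1+\dots+X_D$. Since $\mathbb E\,\varphi_{X_r}(t)=g_B(t)$, conditioning on $D$ gives

$$
A\,\mathbb E\,\varphi_S(t)=\sum_\ell a_\ell\,g_B(t)^\ell=\kappa_B(t). \tag{A1}
$$

Now $\varphi_S(\theta-\theta')=\varphi_S(\theta)\overline{\varphi_S(\theta')}$ has modulus one. For $f\in L^2(\rho)\subset L^1(\rho)$, Fubini's theorem therefore yields

$$
T_Bf=A\,\mathbb E\big[\langle f,\varphi_S\rangle\varphi_S\big]
=\sum_m A\,\mathbb P(S=m)\,\langle f,\varphi_m\rangle\varphi_m. \tag{A2}
$$

So $T_B$ is diagonal in the Fourier basis, with entries $\lambda_m=A\,\mathbb P(S=m)$. These are nonnegative and sum to $A$, which makes $T_B$ positive, self-adjoint, and trace class with trace $A$. They are even in $m$ because the steps are symmetric.

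Splitting the event $\{S=m\}$ according to the value of $D$ gives Equation (2). Its terms beyond order $L$ total at most $A\,\mathbb P(D>L)$, which tends to zero and does not depend on $m$. Its terms are nonnegative, so the sum is positive exactly when one of them is. $\square$

### A.2 General sampling measures

*Proof of Corollary 2* Equation (A2) holds with $\nu$ in place of $\rho$, by the same use of Fubini's theorem. Each $\varphi_m$ is a unit vector in $L^2(\nu)$, so $T^\nu$ is a sum of rank-one orthogonal projections with weights $\lambda_m$. It is therefore positive, with trace and trace norm $\Psi(1)$.

Applying this to the profile $\Psi-\Psi_L$ gives the assertion about $T^\nu-T_L^\nu$. For the profile $\Psi_L$, only modes with $\|m\|_\infty\le L\Omega$ receive weight, which bounds the rank. On the grid, two characters coincide if their indices are congruent modulo $N$ and are orthogonal otherwise. Collecting equal projections gives the grid eigenvalues. $\square$

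## Appendix B Proofs for the ReLU profile

### B.1 Active degrees and support

*Proof of Theorem 3* Equation (3) gives $\Psi_R(0)=1/\pi$, $\Psi_R'(0)=1$, and

$$
\pi\Psi_R''(c)=2(1-c^2)^{-1/2}+(1-c^2)^{-3/2},\qquad |c|<1.
$$

Both binomial series have positive coefficients at all even powers and zero coefficients at odd powers. Hence $a_\ell>0$ when $\ell$ is even or equal to one, and $a_\ell=0$ otherwise. Letting $c\uparrow1$ gives $\sum_\ell a_\ell=\Psi_R(1)=2$, and the expansion extends to $c=\pm1$ by continuity. This verifies Assumption 1.

Pairing consecutive steps shows that the even-length endpoints are the finite sums of elements $\pm\omega_i\pm\omega_j$. These sums form $H_B$. The quotient $G_B/H_B$ is generated by the class of $\omega_1$, and $2\omega_1\in H_B$, so it has at most two elements. The support now follows from Theorem 1. $\square$

### B.2 The leading tail

*Proof of Theorem 4* Write $g=g_B$, $\sigma=\sigma_B$, and $F=\Psi_R\circ g-g$. By Equation (3), $F$ is a function of $g^2$ and is smooth wherever $g^2<1$. The product formula for cosines gives

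$$
g(t)^2=\frac1{2M^2}\sum_{i,j,\pm}\cos\big((\omega_i\pm\omega_j)t\big).
$$

This is an average of cosines whose frequencies generate $q\mathbb Z$. It therefore has period $2\pi/q$ and equals one only when $qt\in2\pi\mathbb Z$. Thus $F$ is even, has period $2\pi/q$, and is smooth on $(0,2\pi/q)$. It is symmetric about $\pi/q$, so its odd derivatives vanish there.

Near zero, $1-g(t)^2=t^2u(t)$ with $u$ even and analytic and $u(0)=\sigma^2>0$. Hence $s(t)=t\sqrt{u(t)}$ is odd and analytic near zero, with $s'(0)=\sigma$. For small $t\ge0$ we have $\sqrt{1-g^2}=s$ and $\arccos g=\arcsin s$, so

$$
\pi F=s+g\,(\pi-2\arcsin s). \tag{B1}
$$

It follows that $F$ is smooth on the closed interval $[0,\pi/q]$, with $\pi F'(0+)=\sigma-2\sigma=-\sigma$.

By Equation (A1), $\lambda_m^R$ is the $m$th Fourier coefficient of $F+g$, and $g$ contributes nothing when $|m|>\Omega$. For such $m$ in $q\mathbb Z$, the function $\sin mt$ vanishes at $0$ and $\pi/q$. Periodicity, evenness, and four integrations by parts give

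$$
\lambda_m^R=\frac q\pi\int_0^{\pi/q}F(t)\cos mt\,\mathrm dt
=\frac q\pi\left[-\frac{F'(0+)}{m^2}+\frac{F'''(0+)}{m^4}+\frac1{m^4}\int_0^{\pi/q}F^{(4)}(t)\cos mt\,\mathrm dt\right]. \tag{B2}
$$

This proves Equation (4).

Finally, $h$ divides $q$, and $q$ divides every $2\omega_j$, so $q$ is $h$ or $2h$. It equals $2h$ exactly when the integers $\omega_j/h$ all have the same parity. Their greatest common divisor is one, so this means that all are odd. Thus $q=h(1+\chi_B)$. Theorem 3 gives the stated exact zeros, and together with Equation (4) it gives Equation (5). $\square$

### B.3 The next term

Two more integrations by parts show that the last integral in Equation (B2) is $O(m^{-2})$. It remains to compute $F'''(0+)$. From $g=1-\sigma^2t^2/2+\tau_Bt^4/24+O(t^6)$ we obtain

$$
s=\sigma t-\frac{3\sigma^4+\tau_B}{24\sigma}\,t^3+O(t^5).
$$

The odd part of the right side of Equation (B1) is

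$$
s-2\sqrt{1-s^2}\,\arcsin s=-s+\tfrac23s^3+O(s^5)
=-\sigma t+\frac{19\sigma^4+\tau_B}{24\sigma}\,t^3+O(t^5).
$$

Hence $\pi F'''(0+)=(19\sigma^4+\tau_B)/(4\sigma)$, which proves Equation (6).

## References

[1] Tancik, M., Srinivasan, P.P., Mildenhall, B., Fridovich-Keil, S., Raghavan, N., Singhal, U., Ramamoorthi, R., Barron, J.T., Ng, R.: Fourier features let networks learn high frequency functions in low dimensional domains. In: Advances in Neural Information Processing Systems, vol. 33, pp. 7537–7547 (2020)

[2] Zhang, B., Jiang, W.: Exact spectral allocation in Fourier-feature neural tangent kernels. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11338822/v1

[3] Feller, W.: An Introduction to Probability Theory and Its Applications, vol. I, 3rd edn. Wiley, New York (1968)

[4] Kar, P., Karnick, H.: Random feature maps for dot product kernels. In: International Conference on Artificial Intelligence and Statistics (2012). arXiv:1201.6530

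[5] Daniely, A., Frostig, R., Gupta, V., Singer, Y.: Random features for compositional kernels. arXiv preprint arXiv:1703.07872 (2017)

[6] Bach, F.: On the equivalence between kernel quadrature rules and random feature expansions. Journal of Machine Learning Research **18** (2017). arXiv:1502.06800

[7] Basri, R., Jacobs, D., Kasten, Y., Kritchman, S.: The convergence rate of neural networks for learned functions of different frequencies. In: Advances in Neural Information Processing Systems, vol. 32 (2019). arXiv:1906.00425

[8] Murray, M., Jin, H., Bowman, B., Montúfar, G.: Characterizing the spectrum of the NTK via a power series expansion. In: International Conference on Learning Representations (2023). arXiv:2211.07844

[9] Bietti, A., Bach, F.: Deep equals shallow for ReLU networks in kernel regimes. In: International Conference on Learning Representations (2021). arXiv:2009.14397

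[10] Erdélyi, A.: Asymptotic Expansions. Dover, New York (1956)
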